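# How Far Is a Contaminated Normal Distribution from Infinite Divisibility?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contaminated normal law $(1-\varepsilon)N(0,1)+\varepsilon N(0,\omega^2)$, $\omega>1$, is a standard example of a distribution that is quasi-infinitely divisible but not infinitely divisible. We show that, as $\varepsilon\to0$, its total variation and Kolmogorov distances to the class of all infinitely divisible laws are $\varepsilon^{\varkappa(\omega)+o(1)}$, where
$$\varkappa(\omega)=1+\frac{\operatorname{artanh}(1/\omega)}{\operatorname{artanh}(1/(2\omega))}.$$
This is the critical case of a general theorem, which gives the exact logarithmic asymptotics of both distances for contaminations with tails $e^{-c|x|^\alpha}$, $\alpha>1$. We also study how many observations are needed to reject infinite divisibility. On the logarithmic scale, this number is the reciprocal of the distance for $\alpha<2$ and the square of that reciprocal for $\alpha>2$. In the latter case it exceeds every power of $1/\varepsilon$, although the negative part of the quasi-Lévy measure has polynomial mass.

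## 1 Introduction

A probability law $\mu$ on the line is quasi-infinitely divisible (QID) if $\mu*\mu_1=\mu_2$ for some infinitely divisible (ID) laws $\mu_1,\mu_2$. Such a law has a Lévy–Khintchine representation whose jump measure, the quasi-Lévy measure, may have a negative part. The law is ID precisely when this part vanishes. The basic theory is due to Lindner, Pan and Sato [10], and normal mixtures were studied further by Berger [5].

Panov and Ryabchenko [12] extended the spectral estimators of Belomestny and Reiß [3] to QID laws; see also [13]. Their main example is a contamination model. When the main component is scaled to unit variance, it reads
$$\mu=(1-\varepsilon)N(0,1)+\varepsilon\,N(0,1)*\Lambda,\qquad 0<\varepsilon<1/2,\tag{1}$$
where $\Lambda$ is a probability measure. A centered normal $\Lambda$ gives the model of Tukey [15]. As recalled in [12, Example 2], this law fails to be ID because its tails are too light (see also Kelker [7]). That argument concerns arbitrarily remote tails. It does not say how large the discrepancy is, or whether a sample can reveal it.

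The closest earlier results belong to compound Poisson approximation; see Le Cam [9], Arak and Zaitsev [1], and Götze and Zaitsev [6]. The accompanying compound Poisson law shows that (1) is within $O(\varepsilon^2)$ of the ID class in total variation. On the statistical side, Klebanov, Kakosyan and Volchenkova [8] proposed testing infinite divisibility through inequalities for characteristic functions. We know of no earlier result on the order of the best ID approximation of (1), or on the sample size that such a test requires.

*Contribution.* We answer two questions for small $\varepsilon$.

1. How far is (1) from the class of all ID laws? Theorem 1 gives matching upper and lower bounds on the logarithmic scale. There are three regimes, according to whether the tails of $\Lambda$ are heavier than, comparable to, or lighter than Gaussian tails. In each of them the distance is $o(\varepsilon^3)$.
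2. How many observations are needed to exclude that class? Theorem 2 gives the exact logarithmic asymptotics in the two non-critical regimes. In the Gaussian regime it gives explicit bounds, which do not coincide.

Several tools are borrowed. We integrate the logarithm of a characteristic function against a weight, as in [3, 12]. The potential in Section 5.3 is the classical one from the theory of exponentially weighted polynomials (Saff and Totik [14]). Batenkov, Demanet and Mhaskar [2] applied that theory to the extrapolation of entire functions. The comparison of Gaussian mixtures through moments follows Wu and Yang [16].

*Structure.* Section 2 describes the quasi-Lévy measure of (1). Sections 3 and 4 state the results on approximation and on testing. Their proofs are given in Section 5.

## 2 Contaminated normal distributions

### 2.1 The quasi-Lévy measure and its negative part

Throughout, $\Lambda$ is fixed and has a positive continuous density $\ell$ such that
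$$\log\ell(x)\sim-c|x|^\alpha,\qquad |x|\to\infty,\tag{2}$$
for some $c>0$ and $\alpha>1$. If $\alpha=2$, we put $t=1/(2c)$ and $\omega=\sqrt{1+t}$.

Let $\varepsilon\le1/4$, $\rho=\varepsilon/(1-\varepsilon)$ and $L=\log(1/\varepsilon)$. Unless stated otherwise, limits are taken as $\varepsilon\to0$. Positive constants $C,c'$ may depend on $\Lambda$ and on fixed auxiliary parameters such as $\eta$, but not on $\varepsilon$, $x$ or $m$.

Write $\varphi$ for the standard normal density and $G=(1-\varepsilon)\delta_0+\varepsilon\Lambda$, so that $\mu=\varphi*G$. Expanding the logarithm as in [10, Corollary 3.5], we see that $\mu$ has characteristic function $\phi=e^\psi$, where
$$\psi(u)=-\frac{u^2}2+\int(e^{iux}-1)s(x)\,dx,\qquad s=\sum_{m\ge1}\frac{(-1)^{m+1}}m\rho^m\ell^{*m}.\tag{3}$$

We need two estimates for convolution powers. Fix $\eta\in(0,1)$, and let $k$ be the probability density proportional to $e^{-\eta c|x|^\alpha/2}$. Then $\ell(x)\le Ck(x)e^{-(1-\eta)c|x|^\alpha}$. Since $|\sum_1^mx_i|^\alpha\le m^{\alpha-1}\sum_1^m|x_i|^\alpha$,
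$$\ell^{*m}(x)\le C^mk^{*m}(x)\exp\{-(1-\eta)m^{1-\alpha}c|x|^\alpha\}.\tag{4}$$
Here $\sup k^{*m}\le\sup k$ and $\int(1+|x|)^4k^{*m}(x)\,dx\le C^m$. Restricting the convolution integral to a unit interval around $x/2$ gives the reverse bound for $m=2$, so
$$\log\ell^{*2}(x)\sim-2^{1-\alpha}c|x|^\alpha,\qquad|x|\to\infty.\tag{5}$$

**Lemma 1.** *For every $\alpha>1$, the negative part of $s$ satisfies*
$$\int s_-=\varepsilon^{\varkappa_\alpha+o(1)},\qquad \varkappa_\alpha:=2+\frac2{2^\alpha-2}.$$

*Proof.* Put $\zeta=c|x|^\alpha/L$ and $e_m(\zeta)=m+m^{1-\alpha}\zeta$. By (4),
$$\rho^m\ell^{*m}(x)\le(C\varepsilon^\eta)^m\varepsilon^{(1-\eta)e_m(\zeta)}k^{*m}(x).$$
By (2) and (5), the left side equals $\varepsilon^{e_m(\zeta)+o(1)}$ for $m=1,2$, uniformly for bounded $\zeta$.

For $\zeta>0$ the sequence $e_m(\zeta)$ is strictly convex in $m$. At $\zeta_1=(1-2^{1-\alpha})^{-1}$ its minimum is $e_1=e_2=\varkappa_\alpha$. Fix a small $\eta'>0$. For $\zeta\le\zeta_1-\eta'$ the first term of (3) dominates the sum of the others, so $s>0$ there when $\varepsilon$ is small. For $\zeta>\zeta_1-\eta'$ all $e_m(\zeta)$ are at least $\varkappa_\alpha-\eta'$. Integrating over this region and letting $\eta,\eta'\to0$ gives the upper bound.

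For a fixed $\zeta$ slightly above $\zeta_1$, the minimum is attained only at $m=2$. Hence $-s=\varepsilon^{e_2(\zeta)+o(1)}$ on an interval of length one. Letting $\zeta\downarrow\zeta_1$ gives the lower bound. ∎

### 2.2 Examples

**Example 1.** The mixture $(1-\varepsilon)N(0,\sigma_1^2)+\varepsilon N(0,\sigma_2^2)$ with $\sigma_1<\sigma_2$ satisfies (2) after rescaling, with $\alpha=2$ and $\omega=\sigma_2/\sigma_1$. The same holds if the second component is a finite location mixture of normal laws with variance $\sigma_2^2$, as in the modified Bart Simpson model of [12].

**Example 2.** The restriction $\alpha>1$ cannot be dropped. If $\ell(x)=e^{-|x|}/2$, then $G$ has characteristic function $(1+(1-\varepsilon)u^2)/(1+u^2)$. Hence
$$s(x)=\big(e^{-|x|}-e^{-|x|/\sqrt{1-\varepsilon}}\big)/|x|\ge0,$$
and $\mu$ is ID.

## 3 Distance to the infinitely divisible class

Let $\|\cdot\|$ be the total variation norm and $d_K$ the Kolmogorov distance. Define
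$$\Delta=\inf_{\tilde\mu}\|\mu-\tilde\mu\|,\qquad\Delta_K=\inf_{\tilde\mu}d_K(\mu,\tilde\mu),$$
where $\tilde\mu$ runs over all ID laws, with no restriction on the triplet. Clearly $\Delta_K\le\Delta$. For $\alpha>2$, define $b_\alpha>0$ by
$$\int_{b_\alpha}^\infty\frac{dw}{\cosh^\alpha w}=2^{1-\alpha}\int_0^\infty\frac{dw}{\cosh^\alpha w}.$$

**Theorem 1.** *Assume (2). Each of the distances $\Delta$ and $\Delta_K$ equals*

*(i) $\varepsilon^{\varkappa_\alpha+o(1)}$, if $1<\alpha<2$;*

*(ii) $\varepsilon^{\varkappa(\omega)+o(1)}$, if $\alpha=2$, where*
$$\varkappa(\omega)=1+\frac{\operatorname{artanh}(1/\omega)}{\operatorname{artanh}(1/(2\omega))};$$

*(iii) $\exp\Big\{-(1+o(1))\dfrac{\alpha-2}{2\alpha b_\alpha}\,L\log L\Big\}$, if $\alpha>2$.*

**Remark 1.** For $\alpha<2$ the distance has the same exponent as the negative mass in Lemma 1. For $\alpha=2$ that mass is $\varepsilon^{3+o(1)}$, whereas $\varkappa(\omega)>3$ by the strict convexity of $\operatorname{artanh}$. For $\alpha>2$ the distance is smaller than every power of the negative mass. The proof explains the gap. When $\alpha\ge2$, the terms with $m\ge2$ in (3) can be imitated, after Gaussian smoothing, by a function dominated by the positive term $\rho\ell$.

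**Remark 2.** The exponent $\varkappa(\omega)$ tends to $\infty$ as $\omega\downarrow1$ and to $3$ as $\omega\to\infty$. For example,
$$\varkappa(2)=1+\frac{\log3}{\log(5/3)}\approx3.15,\qquad\varkappa(3)=1+\frac{\log2}{\log(7/5)}\approx3.06.$$

## 4 Statistical detection of the negative part

Let $n^*$ be the least $n$ for which some test, based on $n$ independent observations, rejects with probability at most $1/4$ under every ID law and at least $3/4$ under $\mu$. The test may depend on $\varepsilon$ and $\Lambda$.

**Theorem 2.** *Assume (2).*

*(i) If $1<\alpha<2$, then $n^*=\varepsilon^{-\varkappa_\alpha+o(1)}$.*

*(ii) If $\alpha=2$, then*
$$\varkappa(\omega)\le\liminf\frac{\log n^*}L\le\limsup\frac{\log n^*}L\le\min\Big\{2\varkappa(\omega),\ 3+\frac2{\omega^2-1}\Big\}.$$

*(iii) If $\alpha>2$, then $\log n^*\sim\dfrac{\alpha-2}{\alpha b_\alpha}\,L\log L$.*

**Remark 3.** Thus $n^*=\Delta^{-1+o(1)}$ for $\alpha<2$ and $n^*=\Delta^{-2+o(1)}$ for $\alpha>2$. We do not determine the exact exponent of $n^*$ for $\alpha=2$. The two bounds have the common limit $3$ as $\omega\to\infty$, and for $\omega=3$ they are approximately $3.06$ and $3.25$.

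**Remark 4.** Suppose that $\alpha>2$ and that the sample size is bounded by a power of $1/\varepsilon$. Then the proof gives ID laws whose samples are asymptotically indistinguishable from samples of $\mu$. In particular, no estimator of the quasi-Lévy measure can reliably establish that it has a negative part.

## 5 Proofs

### 5.1 Two general lemmas

The first lemma constructs ID approximations.

**Lemma 2.** *If $s+h\ge0$ and $\|h\|_1\le1$, then $\Delta\le C\|\varphi*h\|_1$.*

*Proof.* Let $\tilde\mu$ be the ID law obtained by replacing $s$ with $s+h$ in (3), and put $h_0=h-(\int h)\delta_0$. Then
$$\tilde\mu-\mu=(\varphi*h_0)*G*\sum_{j\ge1}\frac{h_0^{*(j-1)}}{j!}.$$
It remains to use $\|h_0\|\le2$ and $|\int h|\le\|\varphi*h\|_1$. ∎

The second lemma gives lower bounds. Call a function *admissible* if it has the form
$$F(x)=x^4P(x)e^{-\beta(x-x_0)^2},$$
where $P$ is a polynomial that is nonnegative on $\mathbb R$, $x_0\in\mathbb R$ and $0<\beta\le1/4$. Write $\hat F(u)=\int e^{iux}F(x)\,dx$ and
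$$\|F\|_*=\iint(1+|y|)^3e^{-y^2/2}|F(x+iy)|\,dx\,dy.$$

**Lemma 3.** *There are absolute constants $c_0,C>0$ with the following property. Let $F$ be admissible and $\tilde\mu$ be ID, and suppose that*
$$\delta:=L\,d_K(\tilde\mu,\mu)+\mu(|x|>L)\le c_0.$$

*(a) We have $-\int Fs\le C\delta\|F\|_*$.*

*(b) If $\beta<1/4$, the real function $f(x)=\frac1{2\pi}\int\hat F(-u)e^{iux}\phi(u)^{-1}du$ satisfies $\int f\,d\mu=0$ and*
$$\int f\,d\tilde\mu\ge-\int Fs-C\delta^2\int(1+|u|)^4e^{u^2}|\hat F(u)|\,du.$$

*Proof.* Let $\tilde\phi=e^{\tilde\psi}$ be the characteristic function of $\tilde\mu$, and let $\tilde\nu$ be its Lévy measure. Take a cutoff $\chi$ equal to $1$ on $[-L,L]$, equal to $0$ outside $[-2L,2L]$, and linear in between. We integrate $e^{iux}\chi$ against $\tilde\mu-\mu$ by parts, and bound the integral of $e^{iux}(1-\chi)$ by the tail probabilities. This gives
$$|\tilde\phi-\phi|\le4(1+L|u|)\,d_K(\tilde\mu,\mu)+2\mu(|x|>L)\le4(1+|u|)\delta.$$
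Since $|\phi|\ge\frac12e^{-u^2/2}$, the function $z=\tilde\phi/\phi-1$ satisfies
$$|z(u)|\le Z(u):=8\delta(1+|u|)e^{u^2/2}.$$

On the interval $\{Z\le1/2\}$, continuity gives $\tilde\psi-\psi=\log(1+z)$ with the principal branch. For small $c_0$ this interval contains $[-1,1]$, so $|\tilde\psi|\le C$ on $[-1,1]$. The function $|\tilde\psi|^{1/2}$ is subadditive [4, §7], whence $|\tilde\psi|\le C(1+u^2)$ everywhere. The same bound holds for $\psi$ by (3). Treating $Z\le1/2$ and $Z>1/2$ separately, we obtain on all of $\mathbb R$
$$|\tilde\psi-\psi|\le C(1+u^2)Z,\qquad|\tilde\psi-\psi-z|\le C(1+u^2)Z^2.\tag{6}$$

Put $\langle F,\Psi\rangle=\frac1{2\pi}\int\hat F(-u)\Psi(u)\,du$. Since $F(0)=F'(0)=F''(0)=0$, this functional annihilates polynomials of degree at most two. The Lévy–Khintchine formula and Fubini's theorem therefore give
$$\langle F,\tilde\psi-\psi\rangle=\int F\,d\tilde\nu-\int Fs\ge-\int Fs.$$
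A shift of contour shows that $|\hat F(u)|\le e^{-u^2}\int|F(x+iu)|\,dx$. Together with the first inequality in (6), this proves (a). For (b), note that $\int f\,d\mu=F(0)=0$ and $\int f\,d\tilde\mu=\langle F,z\rangle$, and use the second inequality in (6). ∎

By (2), $\mu(|x|>L)\le\exp\{-c'L^{\min(\alpha,2)}\}$. Part (a) thus yields, for every admissible $F$,
$$L\Delta_K\ge c'\min\Big\{1,\frac{-\int Fs}{\|F\|_*}\Big\}-\exp\{-c'L^{\min(\alpha,2)}\}.\tag{7}$$
The last term is negligible in all three cases of Theorem 1.

### 5.2 Proof of Theorem 1(i)

The upper bound follows from Lemma 1 and Lemma 2 with $h=s_-$.

For the lower bound we use a Gaussian bump. We allow $1<\alpha\le2$ here, because the case $\alpha=2$ is needed for Theorem 2. Fix $v>2$ and $\zeta>0$, define $x_0>0$ by $cx_0^\alpha=\zeta L$, and put
$$F(x)=x^4e^{-(x-x_0)^2/(2v)},\qquad B(x)=(1+|x|)^4e^{-(x-x_0)^2/(2v)}.$$
Let $\theta_m=m^{1-\alpha}$ if $\alpha<2$, and $\theta_m=t/(mt+v)$ if $\alpha=2$. Uniformly in $m\ge1$,
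$$\min_x\Big\{m^{1-\alpha}c|x|^\alpha+\frac{(x-x_0)^2}{2v}\Big\}=(1+o(1))\,\theta_m\zeta L.$$
For $\alpha=2$ this is an identity, and for $\alpha<2$ it follows from $x_0^2/L\to\infty$.

Put $E_m=m+\theta_m\zeta$. We apply (4), and we apply (5) on a unit interval around the minimiser for $m=2$. For each fixed $\eta>0$ this gives
$$\rho^m\int B\,\ell^{*m}\le(C\varepsilon^\eta)^m\varepsilon^{(1-2\eta)E_m}\quad(m\ge1),\qquad\rho^2\int F\ell^{*2}\ge\varepsilon^{E_2+o(1)}.$$

Choose $\zeta$ slightly above $1/(\theta_1-\theta_2)$. By strict convexity, $E:=E_2$ is the unique minimum of the sequence $E_m$. Also $B(0)\le\varepsilon^E$ for small $\varepsilon$. This is clear for $\alpha<2$. For $\alpha=2$ we have $B(0)=\varepsilon^{E_0}$, and the convexity extends to $m=0$. Consequently,
$$D:=-\int Fs=\varepsilon^{E+o(1)},\qquad\sum_{m\ge0}\rho^m\int B\,d\Lambda^{*m}\le\varepsilon^{E+o(1)}.\tag{8}$$
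The exponent $E$ can be taken arbitrarily close to
$$2+\frac{\theta_2}{\theta_1-\theta_2}=\begin{cases}\varkappa_\alpha,&\alpha<2,\\3+v/t,&\alpha=2.\end{cases}\tag{9}$$
Since $\|F\|_*\le L^C$, inequality (7) completes the proof. ∎

### 5.3 An extremal function for $\alpha\ge2$

Let $g(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$, extended by zero to $[-1,1]$. It is nondecreasing along rays from the origin, and $g(x)=\operatorname{arcosh}x$ for $x\ge1$. Put
$$U(z)=\int_0^1g(z/r)\,\alpha r^{\alpha-1}dr,\qquad\gamma=\int_0^\infty\frac{dw}{\cosh^\alpha w}.$$
The function $U$ is continuous on $\mathbb C$, harmonic outside $[-1,1]$, and equal to $\log|z|+O(1)$ at infinity. Differentiation and integration by parts give, for $x\ge1$,
$$xU'(x)=\int_0^1\frac{\alpha r^{\alpha-1}dr}{\sqrt{1-r^2/x^2}}=\alpha x^\alpha\int_{g(x)}^\infty\frac{dw}{\cosh^\alpha w},\qquad U(x)=g(x)+\frac{xU'(x)}\alpha.\tag{10}$$
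In particular $U(1)=\gamma$. Rescaling $r$ shows that $U(x)\le\gamma|x|^\alpha$ on $\mathbb R$, with equality on $[-1,1]$. Define
$$\begin{aligned}H(z)&=U(z),&Q(x)&=\gamma|x|^\alpha,&&\text{if }\alpha>2,\\H(z)&=U(z)-(1-1/\omega)\operatorname{Re}z^2,&Q(x)&=x^2/\omega,&&\text{if }\alpha=2.\end{aligned}$$
Since $\gamma=1$ for $\alpha=2$, in both cases $H\le Q$ on $\mathbb R$ and $H=Q$ on $[-1,1]$. For real $x$, let $\bar H(x)=\max_{|\xi|\le|x|}H(\xi)$.

Given a positive integer $N$, define $a\asymp N^{1/\alpha}$ by the identity $NQ(x/a)=c|x|^\alpha$. For $\alpha=2$ this means $a^2=2tN/\omega$.

For $0<\theta\le1$, put
$$b(\theta)=\max_{x\in\mathbb R}\{H(x)-\theta Q(x)\}=\max_{x\in\mathbb R}\{\bar H(x)-\theta Q(x)\}.$$
The first maximum is attained at a point $x_\theta\ge1$. By (10), the equation for the critical point gives $b(\theta)=g(x_\theta)$ and
$$\int_{b(\theta)}^\infty\frac{dw}{\cosh^\alpha w}=\theta\gamma\quad(\alpha>2),\qquad b(\theta)=\operatorname{artanh}\frac{1-\theta}\omega\quad(\alpha=2).$$
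Write $b=b(2^{1-\alpha})$. Thus $b=b_\alpha$ for $\alpha>2$, and $b=\operatorname{artanh}(1/(2\omega))$ for $\alpha=2$.

**Lemma 4.** *For every $\eta>0$ there is a constant $C$ such that, for all $N$, the bound $|F(x)|\le(1+|x|)^4e^{N\bar H(x/a)}$ on $\mathbb R$ implies*
$$\int|F|\,\ell\le Ce^{\eta N},\qquad\int|F|\,\ell^{*m}\le C^me^{(b+\eta)N\log_2m}\quad(m\ge2).$$

*Proof.* By (4), for any $\eta'\in(0,1)$,
$$\int|F|\ell^{*m}\le C^m\exp\{Nb((1-\eta')m^{1-\alpha})\}.$$
By (10), $xH'(x)$ decreases on $[1,\infty)$. Hence $H(e^\xi)-e^{-\lambda}Q(e^\xi)$ is jointly concave in $\xi,\lambda\ge0$. Its maximum over $\xi$, which is $b(e^{-\lambda})$, is therefore concave in $\lambda$, and it vanishes at $\lambda=0$. It follows that
$$b((1-\eta')m^{1-\alpha})\le b((1-\eta')2^{1-\alpha})\log_2m,\qquad m\ge2.$$
Now use the continuity of $b(\cdot)$ and take $\eta'$ small. ∎

**Lemma 5.** *Fix a complex neighbourhood $\Omega$ of $[-1,1]$. Let $F$ be entire and $M=\max_{|x|\le a}|F(x)|e^{-c|x|^\alpha}$. If $|F(z)|\le Me^{NH(z/a)}$ for $z/a\in\Omega$, then $\int|F|\ell\ge Me^{-o(N)}$ as $N\to\infty$, uniformly in $F$.*

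*Proof.* Let the maximum be attained at $x_1$, so that $|F(x_1)|=Me^{NH(x_1/a)}$. Given $\eta>0$, choose $r>0$ so small that every disc of radius $r$ centered on $[-1,1]$ lies in $\Omega$, and that $H$ and $Q$ vary by at most $\eta$ on the disc and on its real diameter, respectively.

Then $|F|\le|F(x_1)|e^{\eta N}$ for $|z-x_1|\le ra$. By Cauchy's estimate, $|F(x)|\ge|F(x_1)|/2$ for $|x-x_1|\le\frac14rae^{-\eta N}$. On this interval, (2) gives $\ell(x)\ge\exp\{-NQ(x_1/a)-\eta N-o(N)\}$. Hence $\int|F|\ell\ge Me^{-2\eta N-o(N)}$, and $\eta$ is arbitrary. ∎

**The Gaussian case.** Let $\alpha=2$, and write $z=x+iy=a\cosh(w+i\vartheta)$ with $w\ge0$. Then
$$U(z/a)=w+\tfrac12+\tfrac12e^{-2w}\cos2\vartheta.$$
Indeed, both sides are harmonic off $[-a,a]$, agree on this segment, and differ by a bounded function. Substituting $a^2=2tN/\omega$ and $t=\omega^2-1$, we find
$$H(z/a)-\frac{y^2}{2N}=w+\frac{1-t\sinh^2w}{2\omega}+\frac{\cos2\vartheta}{2\omega}(\cosh w-\omega\sinh w)^2.$$

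Put $\tau=\operatorname{artanh}(1/\omega)$. For $w=\tau$ the right side equals $\tau$, whatever $\vartheta$ is. For any fixed $w$ it is largest at $\vartheta=0$, where its derivative in $w$ is $2\sinh w\,(\omega^{-1}\cosh w-\sinh w)$. This derivative changes sign from positive to negative at $w=\tau$. Therefore
$$NH(z/a)\le y^2/2+N\tau\ \text{ on }\mathbb C,\ \text{ with equality on the ellipse }w=\tau.\tag{11}$$
In particular, $\bar H(x)=\tau$ for $|x|\ge\cosh\tau$. Note that $\varkappa(\omega)=1+\tau/b$.

### 5.4 Proof of the upper bounds in Theorem 1(ii) and (iii)

Fix $\eta>0$, and put $N=\lfloor L/(b+3\eta)\rfloor$ and $s_2=s-\rho\ell$. Then $\rho e^{(b+\eta)N}\le2e^{-2\eta N}$. Suppose that $|F(x)|\le Me^{N\bar H(x/a)}$ on $\mathbb R$. By Lemma 4 and the inequality $\log_2m\le m-1$, for small $\varepsilon$ we have
$$\Big|\int Fs_2\Big|\le M\sum_{m\ge2}(C\rho)^me^{(b+\eta)N(m-1)}\le\rho Me^{-\eta N}.\tag{12}$$

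**1. The case $\alpha=2$.** Let $F=f*\varphi$, where $f$ is real and $|f|\le1$. Then $F$ is entire and $|F(x+iy)|\le e^{y^2/2}$. Put
$$M_0=\max_{|x|\le a}|F(x)|e^{-cx^2},\qquad M=\max\{M_0,e^{-N\tau}\}.$$
The function $\log|F(z)|-NH(z/a)$ is subharmonic inside the ellipse $w=\tau$ with $[-a,a]$ removed. It is at most $\log M$ on the segment by definition, and on the ellipse by (11). By the maximum principle, $|F(z)|\le Me^{NH(z/a)}$ throughout the interior of the ellipse. On the rest of the real line,
$$|F(x)|\le1\le Me^{N\tau}=Me^{N\bar H(x/a)}.$$
Thus (12) applies. Either $M=e^{-N\tau}$, or $M=M_0$ and Lemma 5 gives $Me^{-\eta N}\le\int|F|\ell$. In both cases,
$$\int Fs_2-\rho\int|F|\ell\le\rho e^{-N\tau}.$$

By the Hahn–Banach theorem, the supremum of the left side over $f$ is the $L^1$ distance from $\varphi*s_2$ to the convex set $\{\varphi*h:|h|\le\rho\ell\}$. Hence there is $h$ with
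$$|h|\le\rho\ell,\qquad\|\varphi*(h-s_2)\|_1\le2\rho e^{-N\tau}.$$
Since $s+(h-s_2)=\rho\ell+h\ge0$, Lemma 2 gives $\Delta\le C\rho e^{-N\tau}\le C\varepsilon^{1+\tau/(b+3\eta)}$. Let $\eta\to0$.

**2. The case $\alpha>2$.** Let $P$ be a real polynomial of degree at most $N$, and let $M=\max_{|x|\le a}|P(x)|e^{-c|x|^\alpha}$. The function $\log|P(z)|-NH(z/a)$ is subharmonic off $[-a,a]$ and bounded above at infinity. Hence $|P(z)|\le Me^{NH(z/a)}$ on $\mathbb C$. By (12) and Lemma 5,
$$\Big|\int Ps_2\Big|\le\rho\int|P|\ell.$$
The Hahn–Banach theorem in $L^1(\ell\,dx)$ gives a function $h$ with $|h|\le\rho\ell$ that has the same moments as $s_2$ up to order $N$.

Let $\tilde G$ be the compound Poisson law with Lévy density $\rho\ell+h$, and put $\tilde\mu=\varphi*\tilde G$. By (3), $\tilde G$ and $G$ have the same cumulants up to order $N$, and hence the same moments up to that order. Both are dominated by the measure
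$$\Gamma=\sum_{m\ge0}(2\rho)^m\Lambda^{*m},$$
and $\int e^{|x|}d\Gamma\le2$ for small $\varepsilon$.

Put $R=L^{1/\alpha}\log^3L$. Splitting the series at $m=\log^2L$, we obtain
$$\Gamma(|x|>R)\le\sum_{m>\log^2L}(2\rho)^m+(\log L)^4\,\Lambda\big(|x|>L^{1/\alpha}\log L\big)\le e^{-c'L\log^2L}.$$
Let $G_R,\tilde G_R$ be the restrictions of $G,\tilde G$ to $[-R,R]$, and let $d_j=\int x^j\,d(\tilde G_R-G_R)$. For $j\le N$, the equality of moments and the Cauchy–Schwarz inequality give
$$|d_j|\le2\big(2\,(2j)!\,\Gamma(|x|>R)\big)^{1/2}\le e^{-c'L\log^2L}.$$
For $j>N$ we use $|d_j|\le2R^j$.

Let $d_H$ denote the Hellinger distance, that is, the $L^2$ distance between the square roots of the densities. We have $\varphi*G_R\ge\varphi/2$ and $\int\varphi(x-\xi)\varphi(x-\xi')\varphi(x)^{-1}dx=e^{\xi\xi'}$. Since $R^2=o(N)$, it follows that
$$d_H^2(\varphi*\tilde G_R,\varphi*G_R)\le2\sum_{j\ge0}\frac{d_j^2}{j!}\le e^{-c'L\log^2L}+C\Big(\frac{eR^2}N\Big)^N.$$
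Each truncation moves the corresponding mixture by at most $\Gamma(|x|>R)^{1/2}$ in $d_H$. Letting $\eta\to0$, we conclude that
$$\inf_{\tilde\mu\text{ ID}}d_H^2(\tilde\mu,\mu)\le\exp\Big\{-(1-o(1))\frac{\alpha-2}{\alpha b_\alpha}L\log L\Big\}.\tag{13}$$
The inequality $\|\tilde\mu-\mu\|\le2d_H(\tilde\mu,\mu)$ gives the required bound. ∎

### 5.5 Proof of the lower bounds in Theorem 1(ii) and (iii)

**1. The test function.** Fix $0<\eta<b/50$, and let $x_*=x_\theta$ for $\theta=2^{1-\alpha}$. Put
$$r_j=(j/J)^{1/\alpha},\qquad U_J(z)=\frac1J\sum_{j=1}^Jg(z/r_j).$$
Since $g$ is monotone along rays, this Riemann sum satisfies $U_J\le U$ on $\mathbb C$. Fix $J$ so large that $U_J(x_*)\ge U(x_*)-\eta$.

Let $N=2qJ$ be the least multiple of $2J$ with $N\ge L/(b-4\eta)$, so that $\rho\asymp e^{-(b-4\eta)N}$. With $T_q$ the Chebyshev polynomial of degree $q$, define
$$P(z)=\prod_{j=1}^JT_q\Big(\frac z{ar_j}\Big)^2,\qquad F(z)=z^4P(z)e^{-\beta z^2}.$$
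Here $\beta=1/4$ if $\alpha>2$, and
$$\beta=\frac{N(1-1/\omega)}{a^2}=\frac1{2(\omega+1)}\quad\text{if }\alpha=2.$$
The function $F$ is admissible.

Recall that $|T_q|\le e^{qg}$ on $\mathbb C$ and $T_q\ge\frac12e^{qg}$ on $[1,\infty)$. The first inequality gives $|P(z)|\le e^{NU(z/a)}$, and hence $F(x)\le x^4e^{NH(x/a)}$ on $\mathbb R$. The second gives
$$F(x)\ge\exp\{N(H(x_*)-\eta)-o(N)\},\qquad ax_*\le x\le ax_*+1,$$
where for $\alpha>2$ we have used $a^2=o(N)$. Combining this with (5), we get $\int F\ell^{*2}\ge e^{(b-2\eta)N}$ for small $\varepsilon$.

We bound the other terms of (3) by Lemma 4. Since $\log_2m\le0.8(m-1)$ for $m\ge3$,
$$\frac1\rho\int Fs\le Ce^{\eta N}-c'e^{2\eta N}+\sum_{m\ge3}C^me^{-(0.2b-4.8\eta)(m-1)N}.$$
The series tends to zero. Thus, for small $\varepsilon$,
$$-\int Fs\ge\rho.\tag{14}$$

**2. The norm of $F$.** Since $U(z)\le\log(1+|z|)+C$ and $\beta\le1/4$,
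$$e^{-y^2/2}|F(z)|\le|z|^4\big(C(1+|z|/a)\big)^Ne^{-\beta|z|^2}.\tag{15}$$

For $\alpha>2$, integrating (15) gives
$$\|F\|_*\le e^{O(N)}\big(\sqrt N/a\big)^N=\exp\Big\{\frac{\alpha-2}{2\alpha}N\log N+O(N)\Big\}.$$

For $\alpha=2$ we have $a\asymp\sqrt N$. If $K$ is a large constant, (15) shows that the region $|z|>K\sqrt N$ contributes $O(1)$ to $\|F\|_*$. In the remaining disc we use (11):
$$e^{-y^2/2}|F(z)|\le|z|^4e^{NH(z/a)-y^2/2}\le|z|^4e^{N\tau}.$$
Hence $\|F\|_*\le N^Ce^{N\tau}$.

Substituting these bounds and (14) into (7), we obtain
$$\Delta_K\ge\varepsilon^{1+\tau/(b-4\eta)+o(1)}\qquad(\alpha=2),$$
$$\Delta_K\ge\exp\Big\{-(1+o(1))\frac{\alpha-2}{2\alpha(b-4\eta)}L\log L\Big\}\qquad(\alpha>2).$$
Letting $\eta\to0$ completes the proof of Theorem 1. ∎

### 5.6 Proof of Theorem 2

**1. Lower bounds.** If a test with the required error probabilities exists, then for every ID law $\tilde\mu$,
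$$1\le\|\mu^{\otimes n}-\tilde\mu^{\otimes n}\|\le\min\big\{n\|\mu-\tilde\mu\|,\ 2\sqrt n\,d_H(\mu,\tilde\mu)\big\}.$$
The lower bounds in (i) and (ii) now follow from Theorem 1, and the one in (iii) follows from (13).

**2. A Kolmogorov test.** Let $\mu_n$ be the empirical measure. By the Dvoretzky–Kiefer–Wolfowitz inequality [11], its Kolmogorov distance from the true law exceeds $2/\sqrt n$ with probability at most $2e^{-8}$. Reject infinite divisibility on the event
$$\mathcal A_1=\{d_K(\mu_n,\mu)\le2/\sqrt n\}.$$
This test has the required error probabilities as soon as $4/\sqrt n<\Delta_K$. Together with Theorem 1, this gives the upper bound in (iii) and the bound $2\varkappa(\omega)$ in (ii).

**3. A tail test for $\alpha\le2$.** Take $F,B,D,E$ from Section 5.2, and $f$ from Lemma 3(b). Let $f_0$ be the solution of $f_0*\varphi=F$ given by Fourier inversion. It equals $e^{-(x-x_0)^2/(2(v-1))}$ times a quartic polynomial in $x-x_0$ whose coefficients are $O(L^C)$. Hence $\sup|f_0|\le L^C$ and $|f_0|*\varphi\le L^CB$.

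The convolution inverse of $G$ is
$$V=(1-\varepsilon)^{-1}\sum_{m\ge0}(-\rho)^m\Lambda^{*m},$$
and $f(x)=\int f_0(x+\xi)\,V(d\xi)$. Since $|V|*G\le2\sum_{m\ge0}\rho^m\Lambda^{*m}$, formula (8) gives
$$\sup|f|\le L^C,\qquad\int|f|\,d\mu\le\int(|f_0|*\varphi)\,d(|V|*G)\le\varepsilon^{E+o(1)}.$$
Moreover, $\int(1+|u|)^4e^{u^2}|\hat F(u)|\,du\le L^C$, because $v>2$.

Fix $\eta>0$, and put $n=\lceil\varepsilon^{-E-2\eta}\rceil$ and $M=\varepsilon^{E-\eta}$. Reject on $\mathcal A_1\cap\mathcal A_2\cap\mathcal A_3$, where
$$\mathcal A_2=\Big\{\int|f|\,d\mu_n\le M\Big\},\qquad\mathcal A_3=\Big\{\int f\,d\mu_n\le D/4\Big\}.$$
Under any law for which $|f|$ has mean at most $2M$,
$$\operatorname{Var}\int f\,d\mu_n\le2ML^C/n=o(D^2).\tag{16}$$

Under $\mu$, the event $\mathcal A_2$ has probability tending to one by Markov's inequality. So does $\mathcal A_3$, by (16) and $\int f\,d\mu=0$. The power is therefore at least $1-2e^{-8}-o(1)$.

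Now let the true law $\tilde\mu$ be ID. There are three possibilities.

- If $d_K(\tilde\mu,\mu)>4/\sqrt n$, then $\mathcal A_1$ has probability at most $2e^{-8}$.
- If $\int|f|\,d\tilde\mu>2M$, then Chebyshev's inequality bounds the probability of $\mathcal A_2$ by $2L^C/(nM)=o(1)$.
- Otherwise Lemma 3(b) applies with $\delta\le5L/\sqrt n$, and gives $\int f\,d\tilde\mu\ge D-L^C/n\ge D/2$. By (16), the event $\mathcal A_3$ has probability $o(1)$.

These estimates are uniform in $\tilde\mu$, so $n^*\le n$ for small $\varepsilon$. Finally, let $\eta\to0$, let $E$ tend to the value in (9), and let $v\downarrow2$. This gives the upper bound in (i) and the bound $3+2/(\omega^2-1)$ in (ii). ∎
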